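# Short proofs for Riemannian preconditioning on the generalized Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization on the generalized Stiefel manifold can be accelerated by replacing the standard metric with a preconditioned one. Shustin and Avron derived the orthogonal projection, gradient and Hessian for such metrics, and bounded the condition number of the Hessian in canonical correlation analysis. We give short proofs of both results at full strength. The geometric formulas come from differentiating one constant scalar function twice. The condition number needs none of these formulas: it follows from one identity, one elementary inequality and two test vectors. The same argument shows that no product metric gives a smaller condition number than the standard one.

## 1 Introduction

This paper concerns the minimization of a smooth function over the generalized Stiefel manifold

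$$\mathrm{St}_B(p,d)=\{X\in\mathbb R^{d\times p}: X^TBX=I_p\},$$

where $B$ is symmetric positive definite (SPD), or over a product of such manifolds. A typical example is canonical correlation analysis (CCA) [1], whose top correlation is the maximum of a bilinear form over two ellipsoids.

Riemannian methods for these problems need a metric. The standard choice $\mathrm{Tr}(\xi^TB\eta)$ requires linear solves with $B$, which may be expensive. Shustin and Avron [2] therefore use $\mathrm{Tr}(\xi^TM_X\eta)$, where the *preconditioning scheme* $X\mapsto M_X$ is any smooth map into the SPD matrices. This is a form of Riemannian preconditioning [3]. Their paper labels no statement as a theorem, but it has two principal results:

1. Formulas for the orthogonal projection, the gradient and the Hessian, which they identify as their main contribution [2, Section 3.2 and Appendix A.2].
2. The condition number of the CCA Hessian at the optimum, exactly for the standard metric and with an upper bound for other metrics [2, Lemma 4.4].

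We prove the first as Theorem 3.1 and a stronger form of the second as Theorem 4.1. The two proofs are independent of each other and use no result of [2]. Both read the Hessian from the second derivative of the cost along a curve, so that no projection or multiplier has to be differentiated.

### 1.1 Related Work

**Projection and Gradient.** In [2], the tangent space is parametrized using a $B$-orthogonal complement of $X$, the normal space is found by counting dimensions, and the general theory of Sylvester equations is invoked. Sato [4, Section 3], working over the quaternions, solves the Sylvester equation by diagonalization and then verifies the projection. We take these two steps as he does. Our saving here is modest: we need neither the complement nor a prior description of the whole normal space.

**The Riemannian Hessian.** The derivation in [2] uses Christoffel symbols, the derivative of the projection, and a lemma adapted from [5] relating that derivative to the Weingarten map. A separate argument handles critical points of a variable metric. The shortest general alternative we know is that of Birtea and Comănescu [6, Theorem 2.1]; see also [7, Section 7.7] and [8]. It constructs smooth multiplier functions, extends the gradient off the manifold, and differentiates the extension covariantly.

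We instead use an idea that Edelman, Arias and Smith describe for the Euclidean metric [9, Section 4.9]: the Hessian of the Lagrangian is the second derivative of the cost along geodesics. The multiplier is then one fixed matrix, and a single computation covers both cases treated in [2].

**Conditioning of CCA.** The proof in [2] starts from the general Hessian formula. It lists the spectrum of an augmented matrix and identifies its two extreme eigenspaces with the normal space. A further comparison treats other metrics. The later analyses [10, Theorem 5] and [11, Section 4] also cover several correlations, and likewise start from a formula for the Hessian operator. Our proof needs no such formula, no projection or normal space, and no eigenvectors of the augmented matrix.

Its ingredients are classical. At a critical point the Hessian form is the second variation of the Lagrangian, whatever the metric (see [12, Section 2.2] for a recent use). Our upper bound is the strengthened Cauchy–Schwarz estimate for two-block preconditioners [13, Chapter 9]. Our lower bound uses the sign-change idea from the optimal scaling results of Forsythe and Straus [14] and of Eisenstat, Lewis and Schultz [15].

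## 2 Preliminaries

### 2.1 Notation and Basic Definitions

We write $\langle U,V\rangle=\mathrm{Tr}(U^TV)$ and, for SPD $C$, $\langle U,V\rangle_C=\mathrm{Tr}(U^TCV)$. For SPD matrices $A$ and $C$, the extreme generalized eigenvalues $\lambda_{\min}(A,C)$ and $\lambda_{\max}(A,C)$ are the extreme values of $x^TAx/x^TCx$ over $x\ne0$. We set $\kappa(A,C)=\lambda_{\max}(A,C)/\lambda_{\min}(A,C)$.

For a smooth function $f$ on an embedded manifold, $\bar f$ denotes any smooth extension to the ambient space. Its Euclidean gradient and Hessian are $\nabla\bar f$ and $\nabla^2\bar f$.

### 2.2 Riemannian Geometry

On a manifold with metric $g$, the gradient is the tangent vector satisfying $g_x(\operatorname{grad}f(x),\eta)=\mathrm Df(x)[\eta]$ for all tangent $\eta$. The Hessian is its covariant derivative. We use two textbook facts about the geodesic $\gamma$ with $\gamma(0)=x$ and $\dot\gamma(0)=\eta$.

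**(G1)** The operator $\operatorname{Hess}f(x)$ is self-adjoint for $g_x$, and $g_x(\eta,\operatorname{Hess}f(x)[\eta])=(f\circ\gamma)''(0)$ [16, Propositions 5.5.3 and 5.5.4].

**(G2)** If $g$ is induced by a fixed inner product on an ambient vector space, then $\ddot\gamma(0)$ is orthogonal to the tangent space at $x$ in that inner product [7, Section 5.8].

By self-adjointness, the extreme eigenvalues of the Hessian are the extreme values of

$$q(\eta)=\frac{g_x(\eta,\operatorname{Hess}f(x)[\eta])}{g_x(\eta,\eta)}$$

over nonzero tangent vectors. When the Hessian is positive definite, its condition number is $\max q/\min q$.

## 3 The Preconditioned Geometric Components

Throughout this section we fix $X\in\mathrm{St}_B(p,d)$ and work in ambient coordinates.

### 3.1 Metric Independent Identities

The differential of $Y\mapsto Y^TBY$ at $X$ maps $XS/2$ to $S$ for every symmetric $S$. By the submersion theorem, $\mathrm{St}_B(p,d)$ is a manifold with tangent space

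$$T_X=\{\eta\in\mathbb R^{d\times p}: X^TB\eta+\eta^TBX=0\}.\tag{3.1}$$

Let $S$ be a symmetric $p\times p$ matrix, and let $\gamma$ be any smooth curve in the manifold with $\gamma(0)=X$ and $\dot\gamma(0)=\eta$. The function $\langle\gamma,B\gamma S\rangle=\mathrm{Tr}(S)$ is constant. Since $B$ and $S$ are symmetric, differentiating it once and twice gives

$$\langle\eta,BXS\rangle=0,\tag{3.2}$$

$$\langle\ddot\gamma(0),BXS\rangle=-\langle\eta,B\eta S\rangle.\tag{3.3}$$

### 3.2 Metric Related Formulas

Equip the manifold with the metric $g_Y=\langle\cdot,\cdot\rangle_{M_Y}$ of a preconditioning scheme. Write $M=M_X$ and $K=X^TBM^{-1}BX$. Let $\Pi_X$ and $\Pi_X^\perp$ be the $\langle\cdot,\cdot\rangle_M$-orthogonal projections onto $T_X$ and onto the normal space. Identity (3.2) will give these projections, and (3.3) will give the Hessian.

**Theorem 3.1** (Shustin and Avron [2]). *Let $f$ be a smooth function on $\mathrm{St}_B(p,d)$.*

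*(a) For every $Z\in\mathbb R^{d\times p}$, the equation*

$$KS+SK=X^TBZ+Z^TBX\tag{3.4}$$

*has a unique solution $S_Z\in\mathbb R^{p\times p}$. This solution is symmetric, and*

$$\Pi_X^\perp(Z)=M^{-1}BXS_Z,\qquad \Pi_X(Z)=Z-M^{-1}BXS_Z.$$

*The normal space is $\{M^{-1}BXS:S=S^T\}$.*

*(b) The gradient is $\operatorname{grad}f(X)=\Pi_X(M^{-1}\nabla\bar f(X))$.*

*(c) Suppose that the scheme is constant on the manifold, or that $X$ is a critical point of $f$. Then, for all $\eta\in T_X$,*

$$\operatorname{Hess}f(X)[\eta]=\Pi_X\Big(M^{-1}\big(\nabla^2\bar f(X)[\eta]-B\eta\Lambda\big)\Big),\tag{3.5}$$

*where $\Lambda=X^T\nabla\bar f(X)-X^TM\operatorname{grad}f(X)$.*

*Proof.* (a) The matrix $K$ is SPD because $BX$ has full column rank. In an orthonormal eigenbasis of $K$, with eigenvalues $k_i$, the map $S\mapsto KS+SK$ multiplies entry $(i,j)$ by $k_i+k_j>0$. Hence (3.4) has a unique solution, which is symmetric because the right side is.

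By (3.1), equation (3.4) says that $Z-M^{-1}BXS_Z$ is tangent. By (3.2), $M^{-1}BXS$ is normal for every symmetric $S$. This gives both projections, and the normal space as the range of $\Pi_X^\perp$.

(b) For $\eta\in T_X$ we have

$$\langle\Pi_X(M^{-1}\nabla\bar f(X)),\eta\rangle_M=\langle\nabla\bar f(X),\eta\rangle=\mathrm Df(X)[\eta].$$

(c) By (a) and (b),

$$\nabla\bar f(X)=M\operatorname{grad}f(X)+BX\Lambda\tag{3.6}$$

with the symmetric matrix $\Lambda=S_{M^{-1}\nabla\bar f(X)}$. Multiplying by $X^T$ shows that this is the $\Lambda$ of the statement. Along the geodesic $\gamma$ through $X$ with velocity $\eta$, the chain rule, (3.6) and (3.3) give

$$\begin{aligned}(f\circ\gamma)''(0)&=\langle\eta,\nabla^2\bar f(X)[\eta]\rangle+\langle\ddot\gamma(0),\nabla\bar f(X)\rangle\\&=\langle\eta,\nabla^2\bar f(X)[\eta]-B\eta\Lambda\rangle+\langle\ddot\gamma(0),\operatorname{grad}f(X)\rangle_M.\end{aligned}$$

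The last term is zero at a critical point. For a constant scheme it is zero by (G2). By (G1), the symmetric bilinear forms

$$\langle\xi,\operatorname{Hess}f(X)[\eta]\rangle_M\quad\text{and}\quad\langle\xi,\nabla^2\bar f(X)[\eta]-B\eta\Lambda\rangle$$

on $T_X$ therefore agree when $\xi=\eta$, and so agree everywhere. This is (3.5). ∎

For the standard metric $M=B$ we have $K=I_p$, which recovers the familiar $S_Z=(X^TBZ+Z^TBX)/2$.

### 3.3 Computational Costs

Let $T_B$ and $T_{M^{-1}}$ be the costs of applying $B$ and $M^{-1}$ to a vector. Once $BX$ and $M^{-1}BX$ are known, forming (3.4) takes $O(dp^2)$ operations and solving it takes $O(p^3)$. Since $p\le d$, a projection costs

$$O(T_Bp+T_{M^{-1}}p+dp^2).$$

The gradient and a Hessian-vector product have the same cost, plus that of the Euclidean derivatives. These bounds imply the corresponding ones in [2, Table 1]. No product with $M$ is needed for (3.5), because $\Lambda$ is obtained while computing the gradient.

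### 3.4 Products of Generalized Stiefel Manifolds

Theorem 3.1 also holds on $\prod_i\mathrm{St}_{B_i}(p_i,d_i)$ with a product metric, whether or not the $p_i$ are equal. Read $X,B,M,K,S,\Lambda$ as tuples, take matrix products and transposes componentwise, and sum traces over the components. Identities (3.1)–(3.3) and the proof are unchanged. The operator $\nabla^2\bar f(X)$ may couple the components, since only its symmetry was used.

## 4 Canonical Correlation Analysis

Let $\Sigma_{xx}\in\mathbb R^{d_x\times d_x}$ and $\Sigma_{yy}\in\mathbb R^{d_y\times d_y}$ be SPD, and let $\Sigma_{xy}\in\mathbb R^{d_x\times d_y}$. In applications these are the (possibly regularized) Gram matrices of two datasets and their cross-product matrix. Put $\Sigma=\mathrm{blkdiag}(\Sigma_{xx},\Sigma_{yy})$, and write $z=(u,v)$ for a stacked column vector. The top correlation is found by minimizing

$$f(z)=-u^T\Sigma_{xy}v\quad\text{over}\quad\mathbb S_{xy}=\{(u,v):u^T\Sigma_{xx}u=v^T\Sigma_{yy}v=1\}.$$

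We assume $d_x+d_y\ge3$, since otherwise the tangent spaces are zero and there is no condition number.

The canonical correlations $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}$, with $\sigma_i=0$ for $i>m=\min(d_x,d_y)$. The canonical weights $u_i$ and $v_j$ are obtained by applying $\Sigma_{xx}^{-1/2}$ and $\Sigma_{yy}^{-1/2}$ to the left and right singular vectors of a full singular value decomposition. They form a $\Sigma_{xx}$-orthonormal basis and a $\Sigma_{yy}$-orthonormal basis, and

$$u_i^T\Sigma_{xy}v_j=\sigma_i\delta_{ij},\qquad\Sigma_{xy}v_1=\sigma_1\Sigma_{xx}u_1,\qquad\Sigma_{xy}^Tu_1=\sigma_1\Sigma_{yy}v_1.\tag{4.1}$$

The optimum is $z^\star=(u_1,v_1)$.

We give each ellipsoid an arbitrary preconditioning scheme. The resulting metric on $\mathbb S_{xy}$ is $g_z(\xi,\eta)=\xi^TM_z\eta$, with $M_z$ block diagonal. Bounding the condition number from both sides makes a separate computation for the standard metric unnecessary.

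**Theorem 4.1.** *Suppose that $\sigma_1>\sigma_2$, and write $M=M_{z^\star}$. Then $\operatorname{Hess}f(z^\star)$ is positive definite, and*

$$\frac{\sigma_1+\sigma_2}{\sigma_1-\sigma_2}\;\le\;\kappa\big(\operatorname{Hess}f(z^\star)\big)\;\le\;\frac{\sigma_1+\sigma_2}{\sigma_1-\sigma_2}\,\kappa(\Sigma,M).$$

*In particular, if $M=\Sigma$, the condition number equals $(\sigma_1+\sigma_2)/(\sigma_1-\sigma_2)$.*

*Proof.* Set

$$H=\begin{bmatrix}\sigma_1\Sigma_{xx}&-\Sigma_{xy}\\-\Sigma_{xy}^T&\sigma_1\Sigma_{yy}\end{bmatrix}.$$

Then $f(z)=\tfrac12z^THz-\sigma_1$ on $\mathbb S_{xy}$, and $Hz^\star=0$ by (4.1). Along every smooth curve $\gamma$ in $\mathbb S_{xy}$ with $\gamma(0)=z^\star$ and $\dot\gamma(0)=\xi$, we therefore have

$$(f\circ\gamma)''(0)=\xi^TH\xi+\ddot\gamma(0)^THz^\star=\xi^TH\xi.$$

By (G1), $q(\xi)=\xi^TH\xi/\xi^TM\xi$.

A vector $\xi=(a,b)$ is tangent at $z^\star$ exactly when $u_1^T\Sigma_{xx}a=v_1^T\Sigma_{yy}b=0$, that is, when $a=\sum_{i\ge2}\alpha_iu_i$ and $b=\sum_{j\ge2}\beta_jv_j$. For such a vector, (4.1) gives

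$$\big|\xi^TH\xi-\sigma_1\xi^T\Sigma\xi\big|=\Big|2\sum_{i=2}^m\sigma_i\alpha_i\beta_i\Big|\le\sigma_2\Big(\sum_i\alpha_i^2+\sum_j\beta_j^2\Big)=\sigma_2\,\xi^T\Sigma\xi.$$

Dividing by $\xi^TM\xi$, we obtain

$$0<(\sigma_1-\sigma_2)\,\lambda_{\min}(\Sigma,M)\le q(\xi)\le(\sigma_1+\sigma_2)\,\lambda_{\max}(\Sigma,M).$$

This proves positive definiteness and the upper bound.

If $\sigma_2=0$, the lower bound just says $\kappa\ge1$. Otherwise $m\ge2$, and the tangent vectors $\xi_\pm=(u_2,\pm v_2)$ satisfy $\xi_\pm^TH\xi_\pm=2(\sigma_1\mp\sigma_2)$. They have the same $M$-length because $M$ is block diagonal. Hence

$$\kappa\big(\operatorname{Hess}f(z^\star)\big)\ge\frac{q(\xi_-)}{q(\xi_+)}=\frac{\sigma_1+\sigma_2}{\sigma_1-\sigma_2}.\qquad∎$$

The upper bound and the case $M=\Sigma$ together make up [2, Lemma 4.4], where the factor $\kappa(\Sigma,M)$ is written $\kappa(B,M_{z^\star})$. Our proof of the upper bound uses neither block diagonality nor closeness of $M$ to $\Sigma$.

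The lower bound is not in [2]. It shows that, among product metrics, $M=\Sigma$ minimizes the condition number itself, and not only its upper bound. This explains why $M=\Sigma$ had the smallest condition number in the experiment of [2, Section 4.2].

## 5 Conclusions

The preconditioned projection, gradient and Hessian all follow from the constancy of $\langle\gamma,B\gamma S\rangle$ along curves in the manifold. For CCA even this is unnecessary, because up to a constant the cost agrees on the manifold with a quadratic form whose matrix annihilates the optimum.

We have not revisited the retractions, vector transports and exponential map discussed in [2], on which neither theorem depends. Theorem 4.1 also shows a limit of the approach: for the top correlation, a condition number below $(\sigma_1+\sigma_2)/(\sigma_1-\sigma_2)$ requires a metric that couples the two ellipsoids.
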